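\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\textbf{Self-Trapping and Nonnegative Controllability of a Chemotaxis
System of Parabolic-Elliptic Type}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask where a localized control of unrestricted size can send the cells of
the parabolic-elliptic Keller-Segel system if their density must stay
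nonnegative. In a bounded planar domain, suppose that the control region lies
in a set satisfying a sign condition on the Neumann Green function, such as a
small interior disc. Then, for a short time, the density away from this set
obeys a bound independent of the control. When the set is the control region
itself, the sign condition is sharp up to a borderline case. In $\R^N$,
$N\ge2$, with zero initial density and a bounded control region, arbitrarily
many cells can be delivered in any time to any open set meeting the convex
hull of that region. The most that can be delivered to a bounded open set at
distance $d>0$ from the hull is $\exp(-(d^2+o(1))/4T)$ as $T\to0$. Finally, in
bounded domains of any dimension and under a covering condition, every bounded
nonnegative state can be steered to every positive constant in any time with
nonnegative density. Two arbitrarily small antipodal caps of a ball satisfy
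this condition.
\end{abstract}

\section{Introduction and main results}

The subject of this paper is the controlled Keller-Segel system
\begin{equation}\label{e}
\begin{cases}
\partial_t u=\nabla\cdot(\nabla u-\chi u\nabla v)+\one_\omega f
 & \text{in }\Omega\times(0,T),\\
0=\Delta v-\gamma v+\delta u & \text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu v=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0 & \text{in }\Omega,
\end{cases}
\end{equation}
with constants $\chi,\gamma,\delta>0$. Here $u$ is a density of cells, $v$ is
the concentration of an attractant which they secrete, and the control $f$
adds or removes cells in the region $\omega$. The uncontrolled model goes back
to \cite{KS}, and its solutions can blow up when the dimension is at least two
(see, e.g., \cite{SS} for the planar case).

\bigskip

Guo and Zhang \cite{GZ} proved that small data of \eqref{e} can be driven to
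zero in any time by a bounded control. In general the resulting trajectories
are not densities. Indeed, if $u\ge0$ and $u_0\not\equiv0$ in
$\Omega\setminus\overline\omega$, then the strong maximum principle excludes
$u(\cdot,T)=0$. We keep their controls, of either sign and of any size, but we
require $u\ge0$ and turn the question around: \emph{starting from an empty
habitat, how many cells can be delivered to a given place in a given time?}

For $\chi=0$ there is no limit, by linearity. For $\chi>0$ two effects
compete. A crowd kept in one part of $\omega$ pulls cells out of another part,
as fast as we please. On the other hand, the more cells we inject, the more
strongly they hold each other back. We show that the geometry of $\omega$
decides which effect wins. As a consequence, the waiting time needed to raise
the population to a constant level is positive for some control regions and
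zero for others.

\bigskip

Most controllability results for chemotaxis are local. Besides \cite{GZ}, we
mention \cite{CG,GZ2} for the fully parabolic system, \cite{TZ} for a singular
sensitivity, and \cite{Bapu} for a one-dimensional parabolic-elliptic variant
with boundary control. Recently, Tao and Yang \cite{TY} proved small-time
global controllability with nonnegative states for a chemotaxis-fluid system.
They control the cells, the chemical and the velocity on part of the boundary,
and the controlled fluid does the transport. System \eqref{e} has no fluid and
only one control. For heat equations and linear reaction-diffusion systems, a
nonnegativity constraint is known to create a waiting time
\cite{LM,LTZ,PZ}. The arguments for those equations do not apply directly to
\eqref{e}, where the control generates drifts of unlimited size. Bounds
independent of the control are classical obstructions for local
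nonlinearities, such as that of the Burgers equation \cite{FI} or a
superlinear absorption (see \cite{PZ}). We know of no such bound for
\eqref{e}, whose nonlinearity is nonlocal, conserves mass and causes blow-up.

Several of our tools are borrowed. The symmetrization of the drift term is
standard in blow-up theory \cite{SS}. That attraction keeps the support from
spreading is familiar for aggregation equations without diffusion or source
\cite{BCL}. The use of a large trajectory during a short time is Coron's
return method \cite{Coron}, and sources of a form that preserves positivity
appear in \cite{TY}. The main new point is that the symmetrized drift yields a
quadratic absorption which dominates diffusion, however many cells are
present. We turn this into a pointwise bound using only a one-sided estimate
of the drift.

\bigskip

We now fix the notation. Unless $\Omega=\R^N$ is explicitly allowed,
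$\Omega\subset\R^N$ is a bounded smooth domain. The set $\omega\subset\Omega$
is nonempty, open and bounded, and $Q=\Omega\times(0,T)$. We write $|\cdot|_p$
for the norm of $L^p(\Omega)$, $\|\cdot\|_\infty$ for the space-time supremum
norm, and $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. Replacing
$(u,v,f)$ by $(\chi\delta u,\chi v,\chi\delta f)$, we assume from now on that
$\chi=\delta=1$. Then
\[
v=\G u=\int_\Omega G(\cdot,y)u(y)\,dy,
\]
where $G$ is the Neumann Green function of $\gamma-\Delta$, or the decaying
fundamental solution if $\Omega=\R^N$. Let $\mathcal P$ be the set of
nonnegative functions in $L^1(\Omega)\cap L^\infty(\Omega)$.

\begin{definition}
An \emph{admissible trajectory} on $[0,T]$ is a function $u\ge0$ in
$W(0,T)\cap L^\infty(Q)\cap L^\infty(0,T;L^1(\Omega))$ such that $(u,\G u)$ is
a weak solution of \eqref{e} for some $f\in L^\infty(\omega\times(0,T))$. For
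an open set $A\subset\Omega$, put
\[
\M(T,A)=\sup\Big\{\int_Au(x,T)\,dx:\ u\text{ is admissible on }[0,T],\
u(\cdot,0)=0\Big\}.
\]
For a constant $\bar u>0$, the \emph{waiting time} $T_*(u_0,\bar u)$ is the
infimum of the times in which an admissible trajectory joins $u_0$ to the
steady state $\bar u$.
\end{definition}

\begin{definition}
Let $N=2$, and let $D$ be a nonempty smooth open set with
$\overline D\subset\Omega$ and outward unit normal $\nn$. Put
\[
\Gamma(D)=\sup\{\nn(x)\cdot\nabla_xG(x,y):\ x\in\partial D,\ y\in D\}.
\]
We call $D$ a \emph{trap} if $\Gamma(D)<0$.
\end{definition}

Every sufficiently small disc around a given point of $\Omega$ is a trap (see
section 2). Our first result says that no control can force cells out of a
trap quickly.

\begin{theorem}\label{th-trap}
Let $N=2$ and let $\omega$ be contained in a trap $D$. There is $r_0>0$ with
the following property. For all $R\ge0$ and $0<\varepsilon<r\le r_0$, there is
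$T_0=T_0(\Omega,D,\gamma,R,r,\varepsilon)>0$ such that every admissible
trajectory on $[0,T]$ with $u_0\le R$ in $\Omega\setminus D$ satisfies
\begin{equation}\label{main}
u(x,t)\le\frac{R}{1-Rt}+\exp\Big(-\frac{(r-\varepsilon)^2}{4t}\Big)
\quad\text{if }\dist(x,D)\ge r,\quad 0<t\le\min\{T,T_0\}.
\end{equation}
In particular, $T_*(u_0,\bar u)>0$ whenever $\bar u>R$. If $u_0$ is a constant
with $0<u_0<\bar u$, then $0<T_*(u_0,\bar u)<\infty$.
\end{theorem}

Note that $T_0$ depends neither on $f$ nor on the values of $u_0$ in $D$. The
Gaussian rate in \eqref{main} is optimal, and so is the sign condition, apart
from the case $\Gamma=0$.

\begin{theorem}\label{th-sharp}
Let $N=2$, let $\omega$ be smooth with $\overline\omega\subset\Omega$, and put
$A_r=\{x\in\Omega:\dist(x,\omega)>r\}$. For all sufficiently small $r>0$:
\begin{itemize}
\item[(i)] if $\Gamma(\omega)<0$, then $\lim_{T\to0}4T\log\M(T,A_r)=-r^2$;
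\item[(ii)] if $\Gamma(\omega)>0$, then $\M(T,A_r)=\infty$ for every $T>0$.
\end{itemize}
\end{theorem}

In the whole space the answer is explicit.

\begin{theorem}\label{th-hull}
Let $\Omega=\R^N$ with $N\ge2$, and let $A$ be a nonempty bounded open set.
\begin{itemize}
\item[(i)] If $A$ meets the convex hull $\conv\omega$, then $\M(T,A)=\infty$
for every $T>0$.
\item[(ii)] If $d=\dist(A,\conv\omega)>0$, then $\M(T,A)<\infty$ for every
$T>0$, and
\[
\lim_{T\to0}4T\log\M(T,A)=-d^2.
\]
\end{itemize}
\end{theorem}

This has the form of Varadhan's formula for the heat kernel \cite{Var}. Here,
however, it holds for a supremum over all controls, and the distance is
measured from the convex hull of the source.

For the last result, call a nonnegative $\mu\in C_c^\infty(\omega\times(0,1))$
a \emph{bait}. The field $\nabla\G\mu(\cdot,s)$ is smooth and tangent to
$\partial\Omega$, so its flow from $s=0$ to $s=1$ is a diffeomorphism of
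$\overline\Omega$. Let $\mathcal X$ be the set of these diffeomorphisms.

\begin{theorem}\label{th-fast}
Let $\Omega$ be bounded, $N\ge1$, and suppose that
\begin{equation}\label{cover}
\Omega=X_1(\omega)\cup\dots\cup X_m(\omega)\quad
\text{for some }X_1,\dots,X_m\in\mathcal X.
\end{equation}
Then, for all $u_0\in\mathcal P$, all constants $\bar u>0$ and all $T>0$, an
admissible trajectory on $[0,T]$ joins $u_0$ to $\bar u$. In every $\Omega$,
condition \eqref{cover} holds for some sets $\omega$ of arbitrarily small
measure. If $\Omega$ is a ball and $N\ge2$, it holds whenever $\omega$ contains
the intersection of $\Omega$ with a neighborhood of two antipodal boundary
points.
\end{theorem}

\begin{remark}
Suppose that we wish to raise a uniform population in a disc to a higher
uniform level. This takes a positive time from one small interior patch, and
an arbitrarily short time from two small antipodal caps.
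\end{remark}

\begin{remark}
We do not prove an analogue of Theorem \ref{th-trap} in bounded domains with
$N\ge3$. Nor do we decide whether there is a waiting time for a region which
lies in no trap and does not satisfy \eqref{cover}.
\end{remark}

Section 2 collects linear estimates, and section 3 constructs admissible
trajectories. Theorem \ref{th-trap} is proved in section 4, Theorems
\ref{th-sharp} and \ref{th-hull} in section 5, and Theorem \ref{th-fast} in
section 6.

\section{Auxiliary results for linear equations}

We first recall some classical facts. For bounded $\Omega$, the function $G$
is positive, symmetric and smooth off the diagonal of
$\overline\Omega\times\overline\Omega$. The operator $\gamma\G$ is a
contraction of every $L^p(\Omega)$, and $|\nabla\G w|_\infty\le C|w|_p$ for
$p>N$. If $N=2$, then $G$ differs from $\frac1{2\pi}K_0(\sqrt\gamma|x-y|)$ by
a function which is smooth on $\Omega\times\overline\Omega$. The Bessel
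function satisfies $K_0'(s)=-1/s+O(s|\log s|)$ as $s\to0$, and hence
\begin{equation}\label{green}
\nabla_xG(x,y)=-\frac{x-y}{2\pi|x-y|^2}+P(x,y),\qquad
P\text{ continuous on }\Omega\times\overline\Omega.
\end{equation}
For a disc $D$ of radius $r$ we have $\nn(x)\cdot(x-y)\ge|x-y|^2/(2r)$ when
$x\in\partial D$ and $y\in D$. Thus
$\Gamma(D)\le-1/(4\pi r)+\sup_{D\times D}|P|$, and small discs are traps.

For $\Omega=\R^N$ and $N\ge2$, we have $|\nabla\G w|_\infty\le C|w|_\infty$ and
\begin{equation}\label{bessel}
\nabla_xG(x,y)=-\Phi(|x-y|)(x-y),\qquad
\inf_{0<s\le S}s^2\Phi(s)>0\quad\text{for every }S>0.
\end{equation}
Indeed, $\Phi$ is positive and continuous, and $\Phi(s)\sim c_Ns^{-N}$ as
$s\to0$.

In both settings, $\nabla v$ and $\Delta v=\gamma v-u$ are bounded along an
admissible trajectory. Hence $u$ is locally in $W^{2,1}_p$ for $t>0$ and all
$p<\infty$, and the weak comparison principle applies to the linear equations
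below.

For bounded $\Omega$, $0<t\le1$ and $1<p<\infty$, the Neumann heat semigroup
satisfies (see, e.g., \cite[Lemma 1.3]{Win})
\begin{equation}\label{semi}
|e^{t\Delta}w|_\infty\le Ct^{-\frac N{2p}}|w|_p,\qquad
|e^{t\Delta}\nabla\cdot F|_p\le Ct^{-\frac12}|F|_p .
\end{equation}
We also need the Lebeau-Robbiano spectral inequality \cite{LR}, whose Neumann
version can be found in \cite{Lu}.

\begin{proposition}\label{spec}
Let $\Omega$ be bounded. Let $\Pi_\Lambda$ be the orthogonal projection onto
the span of the Neumann eigenfunctions of $-\Delta$ with eigenvalue at most
$\Lambda$. There is $C=C(\Omega,\omega)$ such that
\[
|\Pi_\Lambda w|_2\le e^{C\sqrt\Lambda}\,|\one_\omega\Pi_\Lambda w|_2
\qquad\text{for all }\Lambda\ge1,\ w\in L^2(\Omega).
\]
\end{proposition}

The next estimate follows from the method of Nash \cite{Nash}. Its constant
does not depend on the drift.

\begin{lemma}\label{nash}
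Let $N=2$ and $v=\G u$ with $u\in L^\infty(Q)$. Put
\[
\mathcal L=\partial_t-\Delta+\nabla v\cdot\nabla+(\Delta v)_+ .
\]
Let $z$ solve $\mathcal Lz=0$, $\partial_\nu z=0$ for $t>s$, with
$z(s)\in\mathcal P$. Then
\[
0\le z(t)\le C_\Omega(t-s)^{-1}|z(s)|_1\qquad\text{for }0<t-s\le1,
\]
where $C_\Omega$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
The maximum principle gives $z\ge0$. Since $\partial_\nu v=0$, integration by
parts gives
\[
\frac d{dt}|z|_1=-\int_\Omega(\Delta v)_-z\le0,\qquad
\frac d{dt}|z|_2^2+2|\nabla z|_2^2=-\int_\Omega|\Delta v|z^2\le0.
\]
With the inequality $|z|_2^4\le C(|\nabla z|_2^2+|z|_2^2)|z|_1^2$, this yields
$|z(t)|_2\le C(t-s)^{-1/2}|z(s)|_1$. The adjoint operator is
$-\partial_t-\Delta-\nabla v\cdot\nabla+(\Delta v)_-$. After time reversal it
has the same form as $\mathcal L$, with $-v$ in place of $v$. By duality, the
same bound therefore holds from $L^2$ to $L^\infty$. We apply the two bounds
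on the two halves of $[s,t]$.
\end{proof}

\section{Steering with a nonnegative density}

Up to the end of the proof of Proposition \ref{lower}, we allow $\Omega=\R^N$.
Concatenating baits and rescaling time shows that $\mathcal X$ is closed under
composition. Baits of the form $\beta(s)\mu_0(x)$ show that $\mathcal X$
contains the flow of $\nabla\G\mu_0$ at every time $S\ge0$, for every
nonnegative $\mu_0\in C_c^\infty(\omega)$. We write
$X_\#w=(w/\det DX)\circ X^{-1}$ for the push-forward of a density.

A sequence in $\mathcal P$ \emph{converges boundedly} if it converges in $L^2$
and is bounded in $L^1\cap L^\infty$. We write $w_0\leadsto w_1$ if the
following holds: whenever $w_0^n\to w_0$ boundedly and $0<\varepsilon_n\to0$,
there are, for large $n$, admissible trajectories on $[0,\varepsilon_n]$ which
start from $w_0^n$ and whose final states converge boundedly to $w_1$.
Splitting the time intervals in half shows that this relation is transitive.

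\begin{lemma}\label{moves}
Let $w_0\in\mathcal P$.
\begin{itemize}
\item[(a)] $w_0\leadsto X_\#w_0$ for every $X\in\mathcal X$.
\item[(b)] $w_0\leadsto w_0+g$ for every $g\in\mathcal P$ which vanishes
outside $\omega$.
\item[(c)] If $\Omega$ is bounded and $\eta>0$, then $w_0\leadsto w_1$ for some
$w_1\in\mathcal P$ with $|w_1|_\infty\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu$ be a bait, $V=\G\mu$ and $\theta\in\{0,1\}$, and let $g$ be as in
(b). We show that $w_0\leadsto\bar w(1)$, where $\bar w$ is obtained by the
method of characteristics from
\begin{equation}\label{limit}
\partial_s\bar w+\nabla\cdot(\bar w\nabla V)+\theta\mu\bar w=g,\qquad
\bar w(0)=w_0.
\end{equation}
For $\varepsilon=\varepsilon_n$, consider
\begin{equation}\label{fast}
\partial_sw+\nabla\cdot(w\nabla V)+\theta\mu w
=g+\varepsilon\nabla\cdot(\nabla w-w\nabla\G w),\qquad
\partial_\nu w=0,\quad w(0)=w_0^n.
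\end{equation}
The usual contraction argument gives a local solution, which continues as long
as it is bounded in $L^1\cap L^\infty$. It is nonnegative, and
$|w(s)|_1\le|w_0^n|_1+s|g|_1$. Since $-\Delta\G w\le w$, it lies below the
solution of
\[
y'=|g|_\infty+\|\Delta V\|_\infty\,y+\varepsilon y^2,\qquad
y(0)=|w_0^n|_\infty.
\]
Thus, for large $n$, $w$ exists on $[0,1]$ and is bounded in
$L^1\cap L^\infty$ uniformly in $n$. Put
\[
u(x,t)=\varepsilon^{-1}\mu(x,t/\varepsilon)+w(x,t/\varepsilon)\ge0,\qquad
v=\G u.
\]
This pair solves \eqref{e} on $[0,\varepsilon]$ with the control
\[
f=\varepsilon^{-2}\partial_s\mu+\varepsilon^{-1}
\big[-\Delta\mu+\nabla\cdot(\mu\nabla v)+g-\theta\mu w\big],
\]
which is bounded and vanishes outside $\omega$. The trajectory joins $w_0^n$
to $w(1)$.

Let $\tilde w$ solve \eqref{limit} with data
$\tilde w_0,\tilde g\in C_c^\infty(\Omega)$. It is smooth and has compact
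support. Testing the difference of the equations with $w-\tilde w$ gives
\[
\frac d{ds}|w-\tilde w|_2^2\le C|w-\tilde w|_2^2+|g-\tilde g|_2^2
+\varepsilon|\nabla\tilde w-w\nabla\G w|_2^2,
\]
where $C$ depends only on $\mu$. The last term tends to zero as $n\to\infty$.
The solution of \eqref{limit} depends continuously in $L^2$ on its data, so
\[
\limsup_{n\to\infty}|w(1)-\bar w(1)|_2\le
C\big(|w_0-\tilde w_0|_2+|g-\tilde g|_2\big).
\]
The right-hand side is arbitrarily small. Hence $w_0\leadsto\bar w(1)$.

The choice $\theta=0$, $g=0$ gives (a), and $\mu=0$ gives (b). For (c), take
$\theta=1$, $g=0$ and $\mu=\beta(s)\mu_0(x)$ with $\mu_0\not\equiv0$. Since
$\Delta V+\mu=\gamma V$, equation \eqref{limit} becomes
$\partial_s\bar w+\nabla V\cdot\nabla\bar w=-\gamma V\bar w$. Therefore
\[
|\bar w(1)|_\infty\le|w_0|_\infty
\exp\Big(-\gamma\min_{\overline\Omega}\G\mu_0\int_0^1\beta\,ds\Big).
\]
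The minimum is positive, and it suffices to take $\int_0^1\beta\,ds$ large.
\end{proof}

Consider the open set $\mathcal R=\bigcup_{X\in\mathcal X}X(\omega)$, which
contains $\omega$.

\begin{proposition}\label{lower}
Let $A\subset\Omega$ be open.
\begin{itemize}
\item[(i)] If $A$ meets $\mathcal R$, then $\M(T,A)=\infty$ for all $T>0$.
\item[(ii)] If $x_0\in\mathcal R$, $x_1\in A$, and the segment $[x_0,x_1]$ lies
in $\Omega$, then
\[
\liminf_{T\to0}4T\log\M(T,A)\ge-|x_1-x_0|^2.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $B$ be a ball contained in some $X(\omega)$, and let $c>0$. Lemma
\ref{moves}(b) with $g=(X^{-1})_\#(c\one_B)$, followed by (a), gives
$0\leadsto c\one_B$. The system can rest at zero until time $T-\varepsilon_n$,
and $c$ is arbitrary. This proves (i).

For (ii), take $\eta>0$ so small that $B=B(x_0,\eta)$ lies in some
$X(\omega)$, that $B(x_1,\eta)\subset A$, and that the closed
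$\eta$-neighborhood of the segment lies in $\Omega$. Let $T_n\to0$. In time
$T_n^2$ we reach states which converge boundedly to $\one_B$. We then set
$f=0$ for the remaining time $\tau=T_n-T_n^2$, and denote by $s\in[0,\tau]$ the
time elapsed. Comparison with $y'=y^2$ shows that, for large $n$, the free
solution exists on $[0,\tau]$ with $u$ and $\nabla v$ bounded independently of
$n$.

Let $\Psi(y)=b^3$, where $b=(\eta^2-|y|^2)_+$. Then
\[
\Delta\Psi-\|\nabla v\|_\infty|\nabla\Psi|\ge24\eta^2b-Cb^2\ge-C'\Psi.
\]
Put $\xi=(x_1-x_0)/\tau$, $y=x-x_0-s\xi$ and
$\phi(x,s)=\Psi(y)e^{\xi\cdot y/2}$. We compute
$\partial_s\phi+\Delta\phi=e^{\xi\cdot y/2}(\Delta\Psi-|\xi|^2\Psi/4)$, and so
\[
\frac d{ds}\int\phi u=\int(\partial_s\phi+\Delta\phi+\nabla v\cdot\nabla\phi)u
\ge-\Big(\frac{|\xi|^2}4+C|\xi|+C\Big)\int\phi u .
\]
Since $|\xi\cdot y|\le\eta|\xi|$ on the support of $\phi$, we obtain
\[
\M(T_n,A)\ge c\exp\Big(-\frac{|x_1-x_0|^2+4\eta|x_1-x_0|}{4\tau}\Big)
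\]
with $c>0$ independent of $n$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

We close this section with a local result. Its proof is a time iteration in
the manner of \cite{LR}; see \cite{Mar} for such methods.

\begin{proposition}\label{local}
Let $\Omega$ be bounded, $\max\{N,2\}<p<\infty$, $T>0$ and $\bar u>0$. There
is $\eta>0$ such that every $u_0\in\mathcal P$ with $|u_0-\bar u|_p\le\eta$ is
joined to $\bar u$ by an admissible trajectory on $[0,T]$. One $\eta$ serves
for all $\bar u$ in a given compact subset of $(0,\infty)$.
\end{proposition}

\begin{proof}
We may assume $T\le1$. All constants below are locally uniform in $\bar u$.
The function $z=u-\bar u$ satisfies
\[
\partial_tz=\mathcal Az-\nabla\cdot(z\nabla\G z)+\one_\omega f,\qquad
\mathcal A=\Delta+\bar u(I-\gamma\G).
\]
The operator $I-\gamma\G$ is bounded on every Lebesgue space and commutes with
$e^{t\Delta}$, so \eqref{semi} also holds for $e^{t\mathcal A}$. Given bounded
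$z(0)$ and $f$, let $z_L$ solve the same problem without the quadratic term.
Put $\zeta=|z(0)|_p+\|f\|_\infty$. For $t\le1$ we have $|z_L(t)|_p\le C\zeta$
and
\[
|z(t)-z_L(t)|_\infty\le C\int_0^t(t-s)^{-\frac12-\frac N{2p}}|z(s)|_p^2\,ds .
\]
The kernel is integrable. A continuity argument gives $\zeta_0\in(0,1]$ such
that, if $\zeta\le\zeta_0$, then $z$ exists on $[0,1]$ and
\begin{equation}\label{quad}
\|z-z_L\|_\infty\le C\zeta^2 .
\end{equation}
On $[0,T/2]$ we take $f=0$. Then $u\ge0$ by the maximum principle, and
$|z(T/2)|_\infty\le C_T\eta$.

We continue on consecutive intervals of lengths $2j^{-2}$, $j\ge j_0$. On the
interval with index $j$, reset the initial time to zero and put
\[
\tau=j^{-2},\qquad\Lambda=j^{10},\qquad\Pi=\Pi_\Lambda,\qquad
\alpha_j=|z(0)|_\infty.
\]
By Proposition \ref{spec}, $\Pi\one_\omega\Pi$ is invertible on the range of
$\Pi$, with inverse of norm at most $e^{Cj^5}$. Choose
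\[
f(t)=-\tau^{-1}(\Pi\one_\omega\Pi)^{-1}e^{t\mathcal A}\Pi z(0)\quad
\text{for }0<t<\tau,\qquad f(t)=0\quad\text{for }\tau<t<2\tau.
\]
Then $\Pi z_L(\tau)=0$. Since $|\Pi w|_\infty\le C\Lambda^{N/4}|w|_2$, we have
$\zeta+\|z_L\|_\infty\le e^{Cj^5}\alpha_j$. On the kernel of $\Pi$ we have
$\mathcal A\le\bar u-\Lambda$, so
\[
|z_L(2\tau)|_\infty\le C\tau^{-N/4}e^{-\Lambda\tau/2}|z_L(\tau)|_2.
\]
By \eqref{quad}, as long as $e^{Cj^5}\alpha_j\le\zeta_0$,
\[
\|z\|_\infty+\|f\|_\infty\le e^{Cj^5}\alpha_j,\qquad
\alpha_{j+1}\le e^{Cj^5}\big(e^{-j^8/2}\alpha_j+\alpha_j^2\big).
\]
Fix $j_0$ so large that $\sum_{j\ge j_0}2j^{-2}\le T/2$ and, for $j\ge j_0$,
\[
e^{Cj^5-j^6}\le\min\{\zeta_0,\bar u\},\qquad
e^{Cj^5}\big(e^{-j^8/2}+e^{-2j^6}\big)\le e^{-(j+1)^6}.
\]
If $C_T\eta\le e^{-j_0^6}$, induction gives $\alpha_j\le e^{-j^6}$ for all
$j\ge j_0$. Hence $f$ is bounded, $u\ge0$, and $z$ tends to zero uniformly as
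the intervals accumulate. From then on we take $z=f=0$. Since $u$ and $f$ are
bounded, the energy estimate gives $u\in W(0,T)$.
\end{proof}

\section{Proof of Theorem \ref{th-trap}}

Let $\rho$ be the signed distance to $\partial D$, negative in $D$. Let
$\kappa$ be the curvature of $\partial D$, positive for a disc. Fix
$L>\max|\kappa|$ and put
\[
h=\frac{e^{L\rho}-1}{L},\qquad k(x,y)=-\nabla h(x)\cdot\nabla_xG(x,y).
\]
The function $h$ is Lipschitz on $\overline\Omega$ and smooth near
$\partial D$. On $\partial D$ we have $\nabla h=\nn$, and the Hessian of $h$
has the eigenvalues $\kappa$ and $L$. We first extend the trap condition to a
collar.

\begin{lemma}\label{collar}
There are $c,\eta,r_0>0$ such that $\{|\rho|\le r_0\}$ lies in a tubular
neighborhood of $\partial D$ contained in $\Omega$, and
\begin{equation}\label{kernel}
k(x,y)\ge c+(h(x)-h(y))\,\sigma(x,y),\qquad
\sigma(x,y)=\frac{\one_{\{|x-y|<\eta\}}}{2\pi|x-y|^2},
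\end{equation}
whenever $0\le\rho(x)\le r_0$, $\rho(y)\le r_0$ and $x\ne y$.
\end{lemma}

\begin{proof}
Put $2c=-\Gamma(D)$. By continuity, $k(\xi,y)\ge2c$ for $\xi\in\partial D$ and
$y\in\overline D\setminus\{\xi\}$. Letting $y\to\xi$ along $\partial D$ in
\eqref{green} gives
\[
\frac{\kappa(\xi)}{4\pi}-\nn(\xi)\cdot P(\xi,\xi)\ge2c.
\]
By Taylor's formula, as $x,y\to\xi$ and uniformly in $\xi$,
\[
\nabla h(x)\cdot(x-y)\ge h(x)-h(y)+\Big(\frac{\kappa(\xi)}2-o(1)\Big)|x-y|^2 .
\]
Together with \eqref{green}, these inequalities provide $\eta>0$ such that
\eqref{kernel} holds for $0\le\rho(x)<\eta$ and $|x-y|<\eta$. For
$|x-y|\ge\eta$ the function $k$ is continuous, and it is at least $2c$ when
$\rho(x)=0$ and $\rho(y)\le0$. By compactness, it is at least $c$ on the
required set if $r_0<\eta$ is small enough.
\end{proof}

Let $h_0$ be the value of $h$ on $\{\rho=r_0\}$, and put
$E_d=\{x\in\Omega:\rho(x)>d\}$. Let $u$ be as in the theorem. In this section,
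$C$ denotes constants depending only on $\Omega,D,\gamma$ and $R$. We consider
only times $t\le\min\{T,1/(2R+1)\}$, and we put
\[
q(t)=\frac R{1-Rt}\le2R,\qquad a=(u-q)_+ .
\]
Since $q'=q^2$, outside $D$ we have
\[
\partial_t(u-q)-\Delta(u-q)+\nabla\cdot((u-q)\nabla v)=q(u-q)-\gamma qv .
\]
Here $v\ge0$, and the positive part of a subsolution is a subsolution. Hence
\begin{equation}\label{sub}
\partial_ta\le\Delta a-\nabla\cdot(a\nabla v)+qa,\qquad a(\cdot,0)=0
\qquad\text{in }\Omega\setminus\overline D,
\end{equation}
weakly against nonnegative functions in $H^1(\Omega)$ which vanish on $D$.

\begin{lemma}\label{mass}
For all $d,m>0$ there is $T_1>0$, depending only on $\Omega,D,\gamma,R,d,m$,
such that $\int_{E_d}a(x,t)\,dx\le m$ for $t\le\min\{T,T_1\}$.
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be Lipschitz, with $\psi(s)=s_+$ for $s\le h_0/2$ and
$\psi(s)=0$ for $s\ge3h_0/4$. Write $\psi_x=\psi(h(x))$, and put
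\[
\phi(x)=\int_0^{h(x)}\psi(s)^2\,ds,\qquad
Y(t)=\int_\Omega\phi\,a\,dx,\qquad Z(t)=\int_\Omega\psi_x\,a\,dx .
\]
The function $\phi\in W^{2,\infty}(\Omega)$ vanishes on $D$ and is constant
near $\partial\Omega$. It satisfies $|\nabla\phi|+|\Delta\phi|\le C\psi_x$,
and it has a positive lower bound on each $E_d$ with $d>0$. In particular,
\begin{equation}\label{far}
\int_{\{h>h_0/2\}}a\,dx\le CY .
\end{equation}
We have $v=\G a+\G\min\{u,q\}$, and the gradient of the last term is bounded
by $C$. Testing \eqref{sub} with $\phi$ therefore gives
\[
Y'\le CZ+CY+I,\qquad I=-\iint\psi_x^2\,k(x,y)\,a(x)a(y)\,dx\,dy .
\]

Let $U=\{h<h_0\}$. If $\psi_x\ne0$ and $y\notin U$, then $|k(x,y)|\le C$. By
\eqref{far}, these pairs contribute at most $CZY$ to $I$. By \eqref{kernel}
and the symmetry of $\sigma$, the other pairs contribute at most
\begin{equation}\label{symm}
-c\int_U\psi_x^2a\,dx\int_Ua\,dy
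-\frac12\iint_{U\times U}(\psi_x^2-\psi_y^2)(h(x)-h(y))\,\sigma\,
a(x)a(y)\,dx\,dy .
\end{equation}
The symmetrization is legitimate because $|h(x)-h(y)|\sigma\le C/|x-y|$ and
$a$ is bounded. By the Cauchy-Schwarz inequality, the first term of
\eqref{symm} is at most $-cZ^2$.

In the second term, a pair with $h(x)<h(y)$ contributes positively only if
$\psi_x>\psi_y$. This forces $h(y)>h_0/2$, and then
\[
(\psi_x^2-\psi_y^2)(h(y)-h(x))\,\sigma
\le C\psi_x|h(x)-h(y)|^2\sigma\le C\psi_x .
\]
By symmetry and \eqref{far}, the second term is at most $CZY$. Altogether,
\[
Y'\le CY+C(1+Y)Z-cZ^2\le C(1+Y^2),\qquad Y(0)=0 .
\]
Thus $Y(t)\le\tan(Ct)$ for $Ct<\pi/2$, and the lemma follows.
\end{proof}

The next lemma converts mass into a pointwise bound. No estimate of
$|\nabla v|$ independent of the control is available, so we use only its
outward component.

\begin{lemma}\label{step}
There is $C_1=C_1(\Omega,D,\gamma,R)$ with the following property. Let
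$0<d<d+\ell\le r_0$, $K\ge1+4R$, $\lambda>0$ and $0\le s<t$. Suppose that
$a\le K$ in $E_d$ and $\int_{E_d}a\,dx\le1$ at all times in $[s,t]$. Then, on
$\{\rho\ge d+\ell\}$,
\begin{equation}\label{comp}
a(\cdot,t)\le e^{2K(t-s)}\Big[\frac{C_\Omega}{t-s}\int_{E_d}a(x,s)\,dx
+2Ke^{(\lambda^2+C_1\lambda\sqrt K)(t-s)-\lambda\ell}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $d<\rho(x)<r_0$. By \eqref{kernel},
$\nabla\rho(x)\cdot\nabla_xG(x,y)\le0$ whenever $\rho(y)\le d$. Since $u\ge0$,
it follows from \eqref{green} that
\[
\nabla\rho(x)\cdot\nabla v(x)\le C\int_{E_d}\frac{q+a(y)}{|x-y|}\,dy
\le C\sqrt K .
\]
For the last step, split the integral at $|x-y|=K^{-1/2}$. We may therefore
choose $C_1$ so that
$\nabla\rho\cdot\nabla v-\Delta\rho\le C_1\sqrt K$ on $\{d<\rho<r_0\}$. Put
\[
\Theta=\vartheta(\rho),\qquad
\vartheta(\rho)=\frac{\cosh(\lambda(d+\ell-\rho)_+)}{\cosh(\lambda\ell)} .
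\]
Then $\Theta\in W^{2,\infty}(E_d)$ equals $1$ on $\{\rho=d\}$. On
$\{\rho\ge d+\ell\}$ it equals a constant which is at most
$2e^{-\lambda\ell}$. Since $0\le-\vartheta'\le\lambda\vartheta$ and
$\vartheta''\le\lambda^2\vartheta$,
\[
\Delta\Theta-\nabla v\cdot\nabla\Theta
=\vartheta''-\vartheta'\,(\nabla\rho\cdot\nabla v-\Delta\rho)
\le(\lambda^2+C_1\lambda\sqrt K)\Theta .
\]
Next, $(\Delta v)_-\le u\le a+q$. Thus \eqref{sub} gives
$\mathcal La\le(a+2q)a\le2Ka$ in $E_d$, with $\mathcal L$ as in Lemma
\ref{nash}. Let $z$ be the solution in that lemma with
$z(s)=a(s)\one_{E_d}$. For $s\le t'\le t$, the function
\[
e^{2K(t'-s)}\big[z(t')+Ke^{(\lambda^2+C_1\lambda\sqrt K)(t'-s)}\Theta\big]
\]
is a supersolution of $\mathcal L-2K$ in $E_d$ and satisfies the Neumann
condition on $\partial\Omega$. It dominates $a$ at time $s$ and on
$\{\rho=d\}$. The comparison principle and Lemma \ref{nash} give \eqref{comp}.
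\end{proof}

\noindent\textbf{Proof of Theorem \ref{th-trap}.}
Put $d_0=\varepsilon/3$. Choose $m\in(0,1]$ and $L_1>0$ such that
\[
e^2\big(C_\Omega m+2e^{1+C_1-L_1}\big)\le\frac14 .
\]
Let $T_1\le1/(2R+1)$ be given by Lemma \ref{mass} for $d_0$ and $m$. Let
$S(d)$ be the supremum of $a$ over $E_d\times(0,\min\{T,T_1\}]$.

Suppose that $d\ge d_0$, $K\ge1+4R$ and $d+L_1/\sqrt K\le r_0$. We claim that
\begin{equation}\label{iter}
S(d)\le K\quad\Longrightarrow\quad S\big(d+L_1/\sqrt K\big)\le K/4 .
\end{equation}
To see this, apply \eqref{comp} with $s=(t-1/K)_+$, $\lambda=\sqrt K$ and
$\ell=L_1/\sqrt K$. The first term in brackets vanishes if $s=0$, and it is at
most $C_\Omega mK$ otherwise. The second is at most $2Ke^{1+C_1-L_1}$.

Let $K_1=\max\{1+4R,(L_1/d_0)^2\}$. Since $u$ is bounded, $S(d_0)\le4^jK_1$
for some $j\ge1$, which depends on the control. Apply \eqref{iter}
successively with $K=4^jK_1,\dots,4K_1$. The total increase of $d$ is at most
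$\sum_{i\ge1}2^{-i}L_1/\sqrt{K_1}\le d_0$, and $2d_0<r_0$. Hence
\[
S(2d_0)\le K_1,
\]
and this bound no longer involves the control.

Now apply \eqref{comp} with $d=2d_0$, $K=K_1$, $s=0$, $\ell=r-2d_0$ and
$\lambda=\ell/(2t)$. On $\{\rho\ge r\}$ we get
\[
a(\cdot,t)\le2K_1e^{2K_1+C_1\sqrt{K_1}\,r_0}
\exp\Big(-\frac{(r-2\varepsilon/3)^2}{4t}\Big).
\]
This implies \eqref{main} for a sufficiently small $T_0\le T_1$.

The right-hand side of \eqref{main} tends to $R$ as $t\to0$, and
$\{\rho\ge r\}$ contains a neighborhood of $\partial\Omega$. So
$T_*(u_0,\bar u)>0$ if $\bar u>R$. Finally, by Proposition \ref{local}, any
two positive constants are joined through finitely many intermediate
constants. This is the staircase argument of \cite{LTZ,PZ}, and it shows that
the waiting time between them is finite. \hfill$\Box$

\section{Proofs of Theorems \ref{th-sharp} and \ref{th-hull}}

\noindent\textbf{Proof of Theorem \ref{th-sharp}.}
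(i) Let $D=\omega$ and $r<r_0$. The upper bound is \eqref{main} with $R=0$ and
$\varepsilon$ arbitrarily small. For the lower bound, fix
$\xi\in\partial\omega$. Apply Proposition \ref{lower}(ii) to
$x_0=\xi-\varepsilon\nn(\xi)$ and $x_1=\xi+(r+\varepsilon)\nn(\xi)$, and let
$\varepsilon\to0$.

(ii) Choose $x\in\partial\omega$ and $y\in\omega$ with
$\nn(x)\cdot\nabla_xG(x,y)>0$. Let $\mu_0\in C_c^\infty(\omega)$ be
nonnegative, nonzero and supported close to $y$. Then
$\nn(x)\cdot\nabla\G\mu_0(x)>0$. At a small positive time, the flow of
$\nabla\G\mu_0$ takes $x$ outside $\overline\omega$. By continuity, it does the
same to some point of $\omega$. Thus $\mathcal R$ meets $A_r$ for all small
$r$, and Proposition \ref{lower}(i) applies. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-hull}.}
We first show that $\conv\omega\subset\mathcal R$. Let $x\in\mathcal R$ and
$y\in\omega$, and let $x'$ lie strictly between them. Take a nonzero
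$\mu_0\ge0$ in $C_c^\infty(\omega)$ which is radial about $y$ and supported in
a ball around $y$ of radius less than $|x'-y|$. By symmetry and
\eqref{bessel}, outside this ball $\nabla\G\mu_0$ is nonzero and points
towards $y$. Its flow carries $x$ to $x'$ in finite time, so
$x'\in\mathcal R$. Induction on the number of points in a convex combination
gives the inclusion. Proposition \ref{lower} now yields (i) and the lower
bound in (ii).

For the upper bound, let $u$ be admissible with $u(\cdot,0)=0$. Comparison
with the functions $Ce^{\xi\cdot x+Ct}$, where $C$ depends on $\xi\in\R^N$ and
on the trajectory, shows that $u$ decays faster than any exponential. This
justifies the identity
\begin{equation}\label{virial}
\frac d{dt}\int\phi u=\int u\Delta\phi
-\frac12\iint\Phi(|x-y|)\,(\nabla\phi(x)-\nabla\phi(y))\cdot(x-y)\,u(x)u(y)
\end{equation}
for the two test functions below, both of which vanish on $\omega$. From here
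on, constants do not depend on the trajectory.

Let $B(x_0,r)$ be a ball containing $\omega$. Put $h=|x-x_0|^2-r^2$ and
$\phi=h_+^3$. Since $\nabla h(x)\cdot(x-y)=|x-y|^2+h(x)-h(y)$, we have
\[
(\nabla\phi(x)-\nabla\phi(y))\cdot(x-y)\ge3\big(h_+(x)^2+h_+(y)^2\big)|x-y|^2 .
\]
Let $U=\{h<1\}$, $Y=\int\phi u$ and $Z=\int_Uh_+u$. By \eqref{bessel}, the
last term of \eqref{virial}, with its sign, is at most
\[
-c\int_Uh_+^2u\int_Uu\le-cZ^2.
\]
Moreover, $\Delta\phi\le Ch_+\one_U+C\phi$. Hence
\begin{equation}\label{ball}
Y'\le CY+CZ-cZ^2\le C(1+Y),\qquad\text{and so}\qquad Y(t)\le e^{Ct}-1 .
\end{equation}

Next, let $\mathbf e$ be a unit vector, $\alpha>\sup_{x\in\omega}x\cdot\mathbf e$
and $H=\{x\cdot\mathbf e>\alpha\}$. Some large ball contains $\omega$ and lies
at positive distance from $H$. Fix $T_1>0$. By \eqref{ball}, there is
$m=m(H,T_1)$ such that $\int_Hu\le m$ for $t\le\min\{T,T_1\}$. Now take
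\[
\phi=\cosh\big(\lambda(x\cdot\mathbf e-\alpha)_+\big)-1.
\]
This function is convex, and $\Delta\phi=\lambda^2(\phi+\one_H)$. Thus
\eqref{virial} gives $\int\phi u+m\le me^{\lambda^2t}$. For $T\le T_1$ and
$\ell>0$, the choice $\lambda=\ell/(2T)$ yields
\begin{equation}\label{half}
\int_{\{x\cdot\mathbf e>\alpha+\ell\}}u(x,T)\,dx
\le\frac{me^{\lambda^2T}}{\cosh(\lambda\ell)}\le2me^{-\ell^2/(4T)} .
\end{equation}

Finally, let $0<\varepsilon<d/2$. Given $x_1\in\overline A$, let $x_*$ be its
projection onto the closure of $\conv\omega$. Put
\[
\mathbf e=\frac{x_1-x_*}{|x_1-x_*|},\qquad
\alpha=x_*\cdot\mathbf e+\varepsilon,\qquad\ell=d-2\varepsilon.
\]
The open half-space in \eqref{half} then contains $x_1$. Finitely many such
half-spaces cover $\overline A$, so
\[
\M(T,A)\le C(\varepsilon,T_1)\,e^{-(d-2\varepsilon)^2/(4T)}
\qquad\text{for }T\le T_1 .
\]
Since $T_1$ and $\varepsilon$ are arbitrary, (ii) follows. \hfill$\Box$

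\section{Proof of Theorem \ref{th-fast}}

Fix $p$ as in Proposition \ref{local}, and let $\eta$ be the number it gives
for the time $T/2$. We decompose the target, working backwards. Put
$w^0=\bar u$. Given $w^{j-1}\in\mathcal P$, condition \eqref{cover} provides
$Y_j\in\{X_1,\dots,X_m\}$ such that $Y_j(\omega)$ carries at least the
fraction $1/m$ of the mass of $w^{j-1}$. Let $g_j$ and $w^j$ be the
restrictions of $(Y_j^{-1})_\#w^{j-1}$ to $\omega$ and to
$\Omega\setminus\omega$, extended by zero. Then
\[
w^{j-1}=(Y_j)_\#(w^j+g_j),\qquad|w^j|_1\le(1-1/m)^j\,\bar u\,|\Omega| .
\]

Let $J\ge1$ and $Y=Y_1\circ\dots\circ Y_J$. Starting from any
$z\in\mathcal P$, add $g_J$, push forward by $Y_J$, add $g_{J-1}$, and continue
down to $Y_1$. This operation is affine in $z$, has linear part $Y_\#$, and
sends $w^J$ to $\bar u$. By Lemma \ref{moves}(a) and (b),
\[
z\leadsto\bar u-Y_\#w^J+Y_\#z .
\]
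The operation preserves nonnegativity, so the case $z=0$ shows that
$0\le Y_\#w^J\le\bar u$. Also $|Y_\#w^J|_1=|w^J|_1\to0$ as $J\to\infty$. We
can therefore fix $J$ with $|Y_\#w^J|_p\le\eta/3$. By Lemma \ref{moves}(c), we
can then choose $z$ with $u_0\leadsto z$ and $|Y_\#z|_p\le\eta/3$.

Bounded convergence implies convergence in $L^p$. Hence an admissible
trajectory leads from $u_0$, in a time less than $T/2$, to a state within
$\eta$ of $\bar u$ in $L^p$. Proposition \ref{local} takes this state to
$\bar u$ in time $T/2$, and the system rests there until time $T$.

\bigskip

It remains to verify the examples. We use the following criterion. Let
$0\le\mu_0\in C_c^\infty(\omega)$ and $V=\G\mu_0$. Suppose that all zeros of
$\nabla V$ in $\overline\Omega$ lie in an open set $O\subset\R^N$ with
$O\cap\Omega\subset\omega$. Then \eqref{cover} holds. Indeed, every backward
orbit of the gradient flow $X^S$ of $V$ accumulates at a zero of $\nabla V$,
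and so it meets $O$. The relatively open sets $X^S(O\cap\overline\Omega)$,
$S\ge0$, therefore cover $\overline\Omega$. Finitely many suffice, and each
$X^S$ preserves both $\Omega$ and $\partial\Omega$.

In an arbitrary $\Omega$, take $\mu_0\not\equiv0$ supported in a small ball.
Outside its support we have $\Delta V=\gamma V>0$, whereas $\Delta V=0$ almost
everywhere on $\{\nabla V=0\}$. Thus the compact set
$\operatorname{supp}\mu_0\cup\{\nabla V=0\}$ has the same measure as
$\operatorname{supp}\mu_0$. We take for $O$ a small neighborhood of this set,
and $\omega=O\cap\Omega$.

Finally, let $\Omega$ be a ball centered at the origin, with $N\ge2$. Let $O$
be a neighborhood of its two poles on the $x_1$-axis, with
$O\cap\Omega\subset\omega$. Take a smooth nondecreasing function $\beta\ge0$
such that $\beta(x_1)$ vanishes in $\Omega\setminus O$ but not identically in
$\Omega$. The function $V=\G(\beta(x_1))$ is smooth and axially symmetric. In
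the half-ball $\{x_2>0\}$, the function $W=x_2\partial_1V-x_1\partial_2V$
satisfies
\[
(\gamma-\Delta)W=x_2\beta'(x_1)\ge0,\qquad W=0\ \text{ on }\{x_2=0\},\qquad
\partial_\nu W=0\ \text{ on }\partial\Omega .
\]
The source is not identically zero. By the strong maximum principle and Hopf's
lemma, $W>0$ on $\overline\Omega\cap\{x_2>0\}$. At a boundary point
$x=(x_1,x_2,0,\dots,0)$ with $x_2>0$, the Neumann condition for $V$ gives
$|x|^2\partial_1V=x_2W>0$. By symmetry, $\partial_1V>0$ on $\partial\Omega$
except at the poles. Since $(\gamma-\Delta)\partial_1V=\beta'\ge0$, we also
have $\partial_1V>0$ in $\Omega$.

Thus $\nabla V$ has no zero on the compact set $\overline\Omega\setminus O$.
Because $|\nabla\G w|_\infty\le C|w|_p$, this remains true when $\beta(x_1)$
is replaced by a nonnegative $\mu_0\in C_c^\infty(\omega)$ close to it in
$L^p$. The criterion applies, and the theorem is proved. \hfill$\Box$

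\end{document}
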